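# Global Distributional Optimization for Alignment of Diffusion Models without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alignment problem $\min_q F(q)+\beta\,\mathrm{KL}(q\|p_{\rm ref})$ when the first variation of $F$ is bounded and $L_{\rm TV}$-Lipschitz in total variation. Kawata, Oko, Nitanda and Suzuki (2025) proved isoperimetry-free convergence to the global minimum for convex $F$, and only approximate stationarity for nonconvex $F$. We remove convexity from the global guarantee and determine the cost of doing so. With $\kappa=L_{\rm TV}/\beta\ge1$, a randomized algorithm finds an $\varepsilon$-global minimizer in $(1+\beta/\varepsilon)^{O(\kappa^2)}$ first-order queries. This bound is polynomial in $1/\varepsilon$ and depends on neither the dimension nor the reference model. For large $\kappa$ we prove a lower bound of the same form, at every accuracy $\varepsilon\le cL_{\rm TV}$. The method also improves the stationarity rate from $K^{-1}$ to $K^{-1-c/\kappa^2}$, and a variant accesses the reference model only through samples.

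## 1 Introduction

Aligning a pretrained diffusion model can be posed as minimizing a loss $F(q)$ over output distributions $q$, with a KL penalty toward the pretrained distribution $p_{\rm ref}$. Since $p_{\rm ref}$ is multimodal, guarantees that depend on its log-Sobolev constant are of little use.

Kawata et al. (2025) avoid this dependence with dual averaging (DA). Their Theorem 1 bounds the optimality gap by $O(1/K)$ after $K$ exact iterations when $F$ is convex. Without convexity, their Theorem 2 and Corollary 1 bound a stationarity measure by $O(1/K)$, which leaves the optimality gap uncontrolled.

Such a restriction appears natural. Global minimization of a smooth function of $m$ variables takes $\varepsilon^{-\Omega(m)}$ queries (Nemirovsky and Yudin, 1983), and here the variable is infinite-dimensional. We therefore ask:

> *Is a polynomial, dimension-free rate of convergence to the global optimum possible for nonconvex alignment objectives, and what is its best exponent?*

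We show that it is possible. For global search, the problem behaves as if its dimension were $\Theta(\kappa^2)$.

### 1.1 Our Contributions

- **Global convergence without convexity.** An $\varepsilon$-global minimizer can be found in $(1+\beta/\varepsilon)^{O(\kappa^2)}$ queries (Theorem 1). As a consequence, the exponent of the stationarity rate improves as well (Corollary 1).
- **A matching lower bound.** For large $\kappa$, every randomized algorithm needs $(1+\beta/\varepsilon)^{\Omega(\kappa^2)}$ queries, even with a Gaussian reference (Theorem 2). The dependence on $1/\varepsilon$ changes from logarithmic to polynomial at $\kappa=2$ (Proposition 1).
- **An end-to-end guarantee.** A version of the algorithm uses only samples from $p_{\rm ref}$, and its output can be sampled exactly (Theorem 3).

Our algorithm evaluates $F$ at empirical measures, whereas Kawata et al. define $F$ only on densities. Proposition 2 transfers the query bounds to their setting by a discretization that costs no additional queries.

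### 1.2 Related work

**Mean-field optimization.** Particle dual averaging (Nitanda et al., 2021) and entropic fictitious play (Chen et al., 2023) treat convex $F$. In that case, linear convergence of mirror descent is known (Lu et al., 2018; Aubin-Frankowski et al., 2022), and we claim no new convex rate. The closest nonconvex result is that of Lascu and Majka (2025). They prove global convergence when $\beta$ is large enough for the best-response map to be a contraction. We use the same map but allow every $\beta>0$, so it may have many spurious fixed points.

**Approximation schemes and global search.** Guessing a small sample from an unknown optimum and linearizing at it is the exhaustive sampling idea of Arora et al. (1999). Jain et al. (2018) approximate free energies of dense polynomial models of fixed degree in time $2^{\tilde O(1/\varepsilon^2)}$, using weak regularity and linearly constrained entropy maximization. Our Option 2 follows that pattern and uses Bernstein approximation, as do de Klerk et al. (2008). Our main new step is to repeat the guess at successive scales of Rényi divergence, at the same cost per scale. This gives polynomial dependence on $1/\varepsilon$ for black-box $F$.

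Hiding a bump is the classical lower-bound technique of Nemirovsky and Yudin (1983). Speeding up the search for stationary points by a global warm start is due to Vavasis (1993).

**Fine-tuning of diffusion models.** De Santi et al. (2025) fine-tune generative models for general distributional utilities. Howard and Nüsken (2026) steer them with interacting particles at inference time. To our knowledge, the oracle complexity of global optimization for nonconvex utilities has not been determined in this literature.

## 2 Problem Setting

**Distributional optimization.** Let $\mathcal X$ be $\mathbb R^d$ or a finite set, and let $\mathcal P$ be the Borel probability measures on it. Write $p=p_{\rm ref}$, $\langle h,q\rangle=\int h\,dq$ and $\mathrm{TV}(q,q')=\sup_A|q(A)-q'(A)|$. We consider
$$
L^*=\min_{q\in\mathcal P}\{L(q):=F(q)+\beta\,\mathrm{KL}(q\|p)\}.
$$
We assume that a minimizer $q_*$ exists. It need not be unique. We call $q$ *$\varepsilon$-optimal* if $L(q)\le L^*+\varepsilon$.

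The first variation $g(q)=g(q,\cdot)=\frac{\delta F}{\delta q}(q,\cdot)$ satisfies
$$
\tfrac{d}{dt}F(q+t(q'-q))\big|_{t=0+}=\langle g(q),q'-q\rangle .
$$
Both $F$ and $g$ are assumed to be Borel measurable. The symbols $c,C$ denote positive universal constants that may change between occurrences.

**First-order oracle.** A query at $q$ returns $F(q)$ and the function $g(q)$. The algorithm knows $p$, $\beta$ and the constants in Assumption 1 below, and only queries are counted. One exact DA iteration uses one query.

**Diffusion models.** A diffusion model provides samples from $p$ but not its density. Section 5.3 treats this weaker form of access and counts every sample and every pointwise evaluation.

## 3 Applications

The following objectives satisfy Assumption 1 and are generally nonconvex.

**Example 1 (Utilities of several rewards).** Let $r$ map into the unit ball of a separable Hilbert space, and let $F(q)=\phi(\mathbb E_q r)$ with $\nabla\phi$ $\lambda$-Lipschitz. This covers smooth S-shaped utilities. Here $L_{\rm TV}=2\lambda$, regardless of the number of rewards.

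**Example 2 (Rewards on batches).** Let $F(q)=-\mathbb E_{q^{\otimes m}}[w]$, where $w$ is symmetric and $|w|\le1$. For instance, $w$ may score the diversity or consistency of $m$ images. Then $B_F=m$ and $L_{\rm TV}=2m(m-1)$.

The first variations of the unmodified DPO and KTO losses contain the factor $p/q$ and are not uniformly bounded. They fall outside both our assumptions and those of Kawata et al.

## 4 The Global Distributional Optimization Algorithm

Define the best response to $\mu\in\mathcal P$ by
$$
T(\mu)\propto \exp(-g(\mu)/\beta)\,p .
$$

**Phase 1: Best responses to growing samples.** Given a depth $J\ge0$, run $N_c=\lceil4e^{72\kappa^2J}\rceil$ independent copies of the following chain.

> **Algorithm 1 (one chain).**
> 1. Set $\mu_0=\delta_{x_0}$ for an arbitrary fixed point $x_0$, and $\pi_0=T(\mu_0)$.
> 2. For $j=1,\dots,J$, draw $n_j=\lceil17\kappa2^j\rceil$ independent points from $\pi_{j-1}$. Let $\mu_j$ be their empirical measure and set $\pi_j=T(\mu_j)$.
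> 3. Return $\pi_J$.

Sampling noise drives the exploration. If $\pi_{j-1}$ is within Rényi divergence $D$ of $q_*$, then about $\kappa^2/D$ points from $q_*$ would suffice to halve that bound. A sample of this size from $\pi_{j-1}$ serves the same purpose with probability $e^{-O(\kappa^2)}$, *independently of $D$*.

**Phase 2: Selection.** There are two options.

- **(Opt. 1)** Take $J=\lceil\log_2(36\kappa^3\beta^2/\varepsilon^2)\rceil$ and return the chain output with the smallest objective.
- **(Opt. 2)** Take $J=\max\{0,\lceil\log_2(\beta/\varepsilon)\rceil\}$. Around each chain output, learn and minimize a surrogate objective by the procedure of Lemma 5, with $D=2\kappa2^{-J}$. Return the resulting candidate with the smallest objective.

Option 1 is the simpler one. Option 2 attains the optimal query bound at all accuracies, but we do not bound its computation between queries.

**Optional refinement.** Starting from the output $q^{(0)}\propto e^{-f_0}p$ of Option 1, apply DA with geometric weights (equivalently, mirror descent). For $\beta'\ge\beta+L_{\rm TV}$, the update is
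$$
f_{k+1}=\Big(1-\frac{\beta}{\beta'}\Big)f_k+\frac{g(q^{(k)})}{\beta'},\qquad q^{(k+1)}\propto e^{-f_{k+1}}p. \tag{1}
$$

## 5 Theoretical Analysis

### 5.1 Global convergence rate

We keep conditions (i) and (ii) of Assumption 1 of Kawata et al. and drop their condition (iii), convexity.

**Assumption 1.** For all $q,q'\in\mathcal P$:

(i) $\|g(q)\|_\infty\le B_F$;

(ii) $\|g(q)-g(q')\|_\infty\le L_{\rm TV}\,\mathrm{TV}(q,q')$.

**Theorem 1 (Global convergence).** *Suppose Assumption 1 holds, $\kappa=L_{\rm TV}/\beta\ge1$ and $0<\varepsilon\le L_{\rm TV}$. Each option returns an $\varepsilon$-optimal distribution with probability at least $9/10$. The number of queries is at most*
$$
(2\kappa L_{\rm TV}/\varepsilon)^{C\kappa^2}\ \text{ for Option 1},\qquad (1+\beta/\varepsilon)^{C\kappa^2}\ \text{ for Option 2}.
$$

The proof is in Appendix A. Neither bound involves $d$, $p$ or $B_F$. They agree up to the constant $C$ when $\varepsilon\le\beta/\kappa$.

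Kawata et al. measure stationarity by $\psi_q(h)=\log\mathbb E_q[e^{-h+\mathbb E_qh}]$, applied to a rescaled first variation of their regularized objective. We use the same functional.

**Corollary 1.** *Suppose Assumption 1 holds and $\kappa\ge1$. Spend at most $K$ queries on Option 1, using $q^{(0)}=\pi_0$ if this budget is insufficient. Then take $K$ steps of (1). With probability at least $9/10$,*
$$
L(q^{(K)})-L^*\le6\kappa L_{\rm TV}K^{-c/\kappa^2},\qquad
\min_{0\le k<K}\psi_{q^{(k)}}\Big(\frac1{\beta'}\frac{\delta L}{\delta q}(q^{(k)})\Big)\le6\kappa K^{-1-c/\kappa^2}.
$$
*If $F$ is convex, the same run always satisfies $L(q^{(K)})-L^*\le4B_F\frac{\beta'}{\beta}(1-\beta/\beta')^K$.*

Thus, for exact updates, one algorithm improves the order in $K$ of both guarantees of Kawata et al., and it also converges globally in the nonconvex case. The convex assertion is the standard mirror descent bound.

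### 5.2 Optimality of the rate

**Theorem 2 (Lower bound).** *There are universal constants $c,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\varepsilon\le cL_{\rm TV}$, $d\ge\kappa^2$ and $p=\mathcal N(0,I_d)$. Suppose a randomized algorithm makes at most $K$ queries and returns an $\varepsilon$-optimal distribution with probability at least $1/2$, for every instance satisfying Assumption 1 with $B_F=L_{\rm TV}$. Then*
$$
K\ge(1+\beta/\varepsilon)^{c\kappa^2}.
$$

In this range, the optimal number of queries $K^*$ therefore satisfies
$$
\boxed{\ \log K^*\asymp\Big(\frac{L_{\rm TV}}{\beta}\Big)^2\log\Big(1+\frac\beta\varepsilon\Big).\ }
$$
Our value of $\kappa_0$ is large. The next result shows that the complexity is $\varepsilon^{-\Theta(\kappa^2)}$ as $\varepsilon\to0$ for every $\kappa>2$.

**Proposition 1.** *If $\kappa<2$, the iterates $T^k(\pi_0)$ have optimality gap at most $3L_{\rm TV}(\kappa/2)^k$. If $\kappa>2$ and $p$ has a density, every algorithm as in Theorem 2 needs $\Omega_\kappa(\sqrt{\beta/\varepsilon})$ queries as $\varepsilon\to0$.*

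The first half is a total variation version of the contraction argument of Lascu and Majka (2025). Appendix B proves Theorem 2 and Proposition 1.

### 5.3 Sampling from the aligned model

**Theorem 3.** *Under the conditions of Theorem 1, Option 1 can be implemented using only samples from $p$ and values $F(\mu)$ and $g(\mu,x)$ at empirical measures $\mu$. The expected total number of samples and evaluations is at most*
$$
e^{6B_F/\beta}(2\kappa L_{\rm TV}/\varepsilon)^{C\kappa^2}.
$$
*The output is $\varepsilon$-optimal with probability at least $9/10$. Each subsequent exact sample from it costs at most $e^{2B_F/\beta}$ reference samples in expectation.*

The output potential is specified by a finite list of points, so there is no error from fitting a network.

### 5.4 Functionals defined only on densities

Let $\rho_*=dq_*/dp$. For a finite Borel partition $\Pi$ of $\mathbb R^d$, put
$$
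\omega(\Pi)=B_F\,\mathbb E_p\big|\rho_*-\mathbb E_p[\rho_*\mid\Pi]\big|.
$$

**Proposition 2.** *Suppose $p$ has a density, and that $F$, Assumption 1 and the oracle are restricted to densities.*

*(i) Given any $\Pi$, Theorem 1 holds with error $\varepsilon+\omega(\Pi)$ and the same query bounds. The first two bounds of Corollary 1 increase by $\omega(\Pi)$ and $\omega(\Pi)/(\beta'K)$, respectively. The third is unchanged.*

*(ii) Suppose $\rho_*$ is $R_\rho$-Lipschitz, and all cells, apart from some of total $p$-mass $\tau$, have diameter at most $h$. Then $\omega(\Pi)\le B_F(R_\rho h+e^{2B_F/\beta}\tau)$.*

*(iii) If $\kappa\ge32$, no algorithm with a finite query budget attains error $\beta/2$ with probability at least $1/2$ uniformly over all such $F$ with $B_F=L_{\rm TV}$.*

By (i) and (ii), any known bound on $R_\rho$ lets us make $\omega(\Pi)$ negligible without further queries. Kawata et al. impose this kind of regularity on the density ratio in their Theorem 4. By (iii), some information about spatial resolution is necessary when only densities can be queried. Appendix C proves Theorem 3 and Proposition 2.

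## 6 Conclusion

KL regularization and smoothness in total variation suffice for global optimization at a polynomial, dimension-free rate. The exponent of the query complexity is of order $(L_{\rm TV}/\beta)^2$, and this order cannot be reduced. The cost is therefore prohibitive under weak regularization, where practical methods must exploit further structure. Extending the result to unbounded first variations, such as that of DPO, remains open.

## References

- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 1999.
- P.-C. Aubin-Frankowski, A. Korba, F. Léger. Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*, 2022.
- F. Chen, Z. Ren, S. Wang. Entropic fictitious play for mean field optimization problem. *JMLR*, 2023.
- E. de Klerk, D. den Hertog, G. Elabwabi. On the complexity of optimization over the standard simplex. *European J. Oper. Res.*, 2008.
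- R. De Santi et al. Flow density control: Generative optimization beyond entropy-regularized fine-tuning. *NeurIPS*, 2025.
- S. Howard, N. Nüsken. A mean-field framework for inference-time distributional control of diffusion models. arXiv:2608.08770, 2026.
- V. Jain, F. Koehler, E. Mossel. The vertex sample complexity of free energy is polynomial. *COLT*, 2018.
- R. Kawata, K. Oko, A. Nitanda, T. Suzuki. Direct distributional optimization for provable alignment of diffusion models. *ICLR*, 2025. arXiv:2502.02954.
- R.-A. Lascu, M. B. Majka. Non-convex entropic mean-field optimization via Best Response flow. arXiv:2505.22760, 2025.
- H. Lu, R. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
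- A. Nitanda, D. Wu, T. Suzuki. Particle dual averaging: Optimization of mean field neural network with global convergence rate analysis. *NeurIPS*, 2021.
- S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

## Notations

In the appendices we divide the objective by $\beta$. Thus **$\beta=1$ and $L_{\rm TV}=\kappa$**, and we write $B$ for the rescaled $B_F$. The Rényi divergence of order two is
$$
\mathsf R(q\|\pi)=\log\int(dq/d\pi)^2\,d\pi .
$$
It satisfies $2\,\mathrm{TV}^2\le\mathrm{KL}\le\mathsf R$.

We use the bounded differences inequality (McDiarmid, 1989) in the following form. If changing any one of $n$ independent inputs changes $W$ by at most $a$, then $\mathbb Ee^{\lambda(W-\mathbb EW)}\le e^{\lambda^2na^2/8}$ for all real $\lambda$.

## A Convergence Analysis

**Overview.** Lemma 3 shows that the best response to $n$ samples from $q_*$ is typically within Rényi divergence $O(\kappa^2/n)$ of $q_*$. Lemma 4 changes measure to the samples that the algorithm actually draws. This proves the result for Option 1. Lemma 5 converts divergence $D$ into objective error $\varepsilon$ at cost $\mathrm{poly}(\kappa/\varepsilon)\,e^{O(\kappa D/\varepsilon)}$, which gives the sharp bound.

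### A.1 Best responses to empirical measures

Since $|\langle h,q'-q\rangle|\le2\|h\|_\infty\mathrm{TV}(q,q')$, integrating along a segment gives
$$
|F(q')-F(q)-\langle g(q),q'-q\rangle|\le\kappa\,\mathrm{TV}(q,q')^2. \tag{2}
$$

**Lemma 1.** *We have $q_*=T(q_*)$. For every $\mu\in\mathcal P$, the measure $\pi=T(\mu)$ satisfies*
$$
\mathsf R(q_*\|\pi)\le2\kappa,\qquad L(\pi)-L^*\le3\kappa\,\mathrm{TV}(\pi,q_*).
$$

*Proof.* Let $\mathrm{KL}(q\|p)<\infty$. By (2) and convexity of KL,
$$
0\le L(q_*+t(q-q_*))-L^*\le t\big[\langle g(q_*),q-q_*\rangle+\mathrm{KL}(q\|p)-\mathrm{KL}(q_*\|p)\big]+\kappa t^2 .
$$
Dividing by $t$ and letting $t\downarrow0$ shows that $q_*$ minimizes $\langle g(q_*),\cdot\rangle+\mathrm{KL}(\cdot\|p)$. This functional equals $\mathrm{KL}(\cdot\|T(q_*))$ plus a constant, so $q_*=T(q_*)$. Together with (2), this gives
$$
L(\pi)-L^*\le\mathrm{KL}(\pi\|q_*)+\kappa\,\mathrm{TV}(\pi,q_*)^2 .
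$$
Put $\Delta=g(\mu)-g(q_*)$. Then $\|\Delta\|_\infty\le\kappa$ and $\pi\propto e^{-\Delta}q_*$. Hence $dq_*/d\pi\le e^{2\kappa}$, which proves the first bound. The second follows from
$$
\mathrm{KL}(\pi\|q_*)+\mathrm{KL}(q_*\|\pi)=\langle\Delta,q_*-\pi\rangle\le2\kappa\,\mathrm{TV}(\pi,q_*).\qquad\square
$$

The next lemma is the usual martingale estimate for particle approximations.

**Lemma 2.** *Let $\mu$ be the empirical measure of independent $X_1,\dots,X_n\sim q$. For all $\nu\in\mathcal P$ and $s\in[0,1]$,*
$$
\big|\mathbb EF((1-s)\mu+s\nu)-F((1-s)q+s\nu)\big|\le\kappa/n .
$$

*Proof.* Put $m_i=s\nu+\frac{1-s}{n}\big(\sum_{j\le i}\delta_{X_j}+(n-i)q\big)$. Then $\mathrm{TV}(m_i,m_{i-1})\le1/n$. Since $X_i$ is independent of $m_{i-1}$, we have $\mathbb E\langle g(m_{i-1}),m_i-m_{i-1}\rangle=0$. Apply (2) and sum over $i$. $\square$

**Lemma 3.** *If $\mu$ is the empirical measure of $n$ independent samples from $q_*$, then*
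$$
\mathbb E\exp\mathsf R(q_*\|T(\mu))\le\exp(17\kappa^2/n).
$$

*Proof.* Let $\Delta=g(\mu)-g(q_*)$ and $\bar\Delta=\mathbb E\Delta$. We first bound the oscillation of $\bar\Delta$. For any $\nu\in\mathcal P$, $x,y\in\mathcal X$ and $s\in(0,1]$, (2) gives
$$
\big|F((1-s)\nu+s\delta_x)-F((1-s)\nu+s\delta_y)-s\,(g(\nu,x)-g(\nu,y))\big|\le2\kappa s^2 .
$$
Apply this with $\nu=\mu$ and with $\nu=q_*$, subtract, and take expectations. Two applications of Lemma 2 yield
$$
s\,|\bar\Delta(x)-\bar\Delta(y)|\le4\kappa s^2+2\kappa/n .
$$
Choosing $s=(2n)^{-1/2}$ gives $(\bar\Delta(x)-\bar\Delta(y))^2\le32\kappa^2/n$.

Changing one sample changes $\Delta(x)-\Delta(y)$ by at most $2\kappa/n$. Therefore
$$
\mathbb Ee^{\Delta(x)-\Delta(y)}\le e^{\kappa^2/(2n)}e^{\bar\Delta(x)-\bar\Delta(y)} .
$$
Since $T(\mu)\propto e^{-\Delta}q_*$, we have the identity
$$
e^{\mathsf R(q_*\|T(\mu))}=\iint e^{\Delta(x)-\Delta(y)}\,dq_*(x)\,dq_*(y).
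$$
Take expectations, symmetrize in $x$ and $y$, and use $\cosh t\le e^{t^2/2}$:
$$
\mathbb Ee^{\mathsf R(q_*\|T(\mu))}\le e^{\kappa^2/(2n)}\iint\cosh\big(\bar\Delta(x)-\bar\Delta(y)\big)\,dq_*\,dq_*\le e^{17\kappa^2/n}.\qquad\square
$$

**Lemma 4.** *Let $\kappa\ge1$ and $D_j=2\kappa2^{-j}$. With probability at least $0.98$, some chain in Phase 1 satisfies $\mathsf R(q_*\|\pi_J)\le D_J$.*

*Proof.* Consider one chain. Lemma 1 gives $\mathsf R(q_*\|\pi_0)\le D_0$.

Let $E_j\subset\mathcal X^{n_j}$ consist of the tuples whose empirical measure $\mu$ satisfies $\mathsf R(q_*\|T(\mu))\le D_j$. Since $17\kappa^2/n_j\le D_j/2$, Lemma 3 and the inequalities of Jensen and Markov give $q_*^{\otimes n_j}(E_j)\ge1/2$.

Condition on a past for which $\mathsf R(q_*\|\pi_{j-1})\le D_{j-1}$. By Cauchy–Schwarz,
$$
\tfrac14\le q_*^{\otimes n_j}(E_j)^2\le\pi_{j-1}^{\otimes n_j}(E_j)\,e^{n_jD_{j-1}} .
$$
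Moreover, $n_jD_{j-1}\le68\kappa^2+2\kappa\le70\kappa^2$. Step $j$ therefore succeeds with conditional probability at least $\frac14e^{-70\kappa^2}\ge e^{-72\kappa^2}$.

The whole chain succeeds with probability at least $e^{-72\kappa^2J}$. All $N_c$ chains fail with probability at most $e^{-4}<0.02$. $\square$

### A.2 Minimization over a Rényi ball

**Lemma 5.** *Let $\pi$ be a given best response, $D>0$, $0<\varepsilon\le\kappa$ and $n=\lceil9\kappa/\varepsilon\rceil$. There is a procedure that always makes at most $(ne^{nD})^C$ queries and has the following property. If $\mathsf R(q_*\|\pi)\le D$, its output is $\varepsilon$-optimal with probability at least $0.96$.*

*Proof.* Put $a=\varepsilon/9$, so that $\kappa/n\le a$. After one query at $\mu_0$, write $L=G+H$, where
$$
H(q)=F(\mu_0)+\langle g(\mu_0),q-\mu_0\rangle+\mathrm{KL}(q\|p)
$$
is known. By (2), $|G|\le\kappa$. The first variation of $G$ is $\gamma(q)=g(q)-g(\mu_0)$, and $\|\gamma(q)\|_\infty\le\kappa$. Both (2) and Lemma 2 apply to $G$.

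Let $G_n(q)$ be the expectation of $G$ at the empirical measure of $n$ independent samples from $q$. Lemma 2 gives $|G_n-G|\le a$.

We work on the convex set $\mathcal C=\{q:\mathsf R(q\|\pi)\le D\}$. For $q\in\mathcal C$, the density $u_q=dq/d\pi$ satisfies $\|u_q\|_{L^2(\pi)}^2\le e^D$.

*Step 1: finitely many linear statistics determine $G_n$ on $\mathcal C$ up to $4a$.* Let $\mu$ denote an empirical measure of $n-1$ points. By (2),
$$
\Big|nG\big(\mu+\tfrac1n(\delta_x-\mu)\big)-nG(\mu)-\gamma(\mu,x)+\langle\gamma(\mu),\mu\rangle\Big|\le a .
$$
For $q,q'\in\mathcal C$, put $q_t=q'+t(q-q')$. By symmetry in the $n$ points,
$$
\frac d{dt}G_n(q_t)=\mathbb E_{q_t^{\otimes(n-1)}}\int nG\big(\mu+\tfrac1n(\delta_x-\mu)\big)\,d(q-q')(x).
$$
Terms that do not depend on $x$ integrate to zero. Changing measure to $\pi^{\otimes(n-1)}$ by Cauchy–Schwarz and integrating over $t$, we obtain
$$
|G_n(q)-G_n(q')|\le2a+e^{nD/2}\Big(\mathbb E_{\pi^{\otimes(n-1)}}\langle\gamma(\mu),q-q'\rangle^2\Big)^{1/2}. \tag{3}
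$$

Set $\tau=ae^{-nD/2}$ and $N=\lceil800n^4e^{3nD}\rceil$. Use $N$ queries to obtain independent copies $h_1,\dots,h_N$ of $\gamma(\mu)$ under $\pi^{\otimes(n-1)}$. On $L^2(\pi)$, define the operators $\Sigma=\mathbb E[h_1\otimes h_1]$ and $\hat\Sigma=N^{-1}\sum_ih_i\otimes h_i$.

Independence gives $\mathbb E\|\Sigma-\hat\Sigma\|_{\rm HS}^2\le\kappa^4/N$. Hence
$$
\mathbb P\big(\|\Sigma-\hat\Sigma\|_{\rm HS}>\tau^2e^{-D}/4\big)\le16n^4e^{2D+2nD}/N\le0.02 .
$$
Work outside this event. Suppose $|\langle h_i,q-q'\rangle|\le\tau$ for every $i$. The expectation in (3) is the quadratic form of $\Sigma$ at $u_q-u_{q'}$. Since $\|u_q-u_{q'}\|^2\le4e^D$, it is at most $2\tau^2$. Consequently,
$$
|G_n(q)-G_n(q')|\le4a. \tag{4}
$$

*Step 2: a finite candidate set.* Divide $[-\kappa,\kappa]^N$ into at most $(2\kappa/\tau+1)^N$ boxes of side at most $\tau$. Partition $\mathcal C$ according to the box containing $(\langle h_i,q\rangle)_{i\le N}$. From each nonempty class, choose a representative at which $H$ is within $a$ of its infimum over the class.

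This step needs no queries. The set $\mathcal Q$ of representatives satisfies $\log|\mathcal Q|\le N\log(3ne^{nD/2})$.

*Step 3: simultaneous evaluation.* Draw fresh $X_1,\dots,X_n\sim\pi$ and query their empirical measure $\nu$. For every $q\in\mathcal Q$, the variable $G(\nu)\prod_iu_q(X_i)$ has mean $G_n(q)$ and second moment at most $\kappa^2e^{nD}$.

By Chebyshev's inequality, an average of $\lceil4n^2e^{nD}\rceil$ independent copies is within $a$ of $G_n(q)$ with probability at least $3/4$. Let $\hat G(q)$ be a median of $\lceil8\log(50|\mathcal Q|)\rceil$ independent such averages. The same queries serve every $q$. By Hoeffding's inequality and a union bound, $|\hat G-G_n|\le a$ on all of $\mathcal Q$ with probability at least $0.98$.

Return a minimizer $\hat q$ of $\hat G+H$ over $\mathcal Q$. The total number of queries is polynomial in $n$ and $e^{nD}$. If $q_*\in\mathcal C$, let $q'$ represent its class. On the two good events, (4) gives
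$$
L(\hat q)\le\hat G(q')+H(q')+2a\le G_n(q')+H(q')+3a\le G_n(q_*)+H(q_*)+8a\le L^*+9a.\qquad\square
$$

### A.3 Proof of Theorem 1

*Option 1.* By Lemmas 1 and 4, with probability at least $0.98$ some chain satisfies
$$
L(\pi_J)-L^*\le3\kappa\sqrt{\kappa2^{-J}}\le\varepsilon/2. \tag{5}
$$
Running and evaluating all chains takes $N_c(J+2)$ queries. Since $J\le C\log(2\kappa^2/\varepsilon)$, the bound follows.

*Option 2.* Lemmas 4 and 5 give success probability at least $0.94$. To count queries, put $\Lambda=\kappa^2\log(1+1/\varepsilon)$. Since $\varepsilon\le\kappa$ and $\kappa\ge1$, we have $\Lambda\ge\log2$. Moreover:

- $\kappa^2J\le3\Lambda$, by the definition of $J$.
- $nD_J\le20\kappa^2\min\{1,1/\varepsilon\}\le C\Lambda$, because $n\le10\kappa/\varepsilon$ and $D_J\le2\kappa\min\{1,\varepsilon\}$.
- $\log n\le\log10+\Lambda$, because $\kappa/\varepsilon\le(1+1/\varepsilon)^\kappa$.

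The total is therefore at most $N_c\big(J+2+(ne^{nD_J})^C\big)\le e^{C\Lambda}$. $\square$

### A.4 Proof of Corollary 1

Take $\varepsilon=2\kappa^2K^{-1/(C\kappa^2)}$, with $C$ from Theorem 1. If $\varepsilon\le\kappa$, Option 1 fits within the budget. Otherwise use $\pi_0$, whose gap is at most $3\kappa<3\varepsilon$ by Lemma 1. In both cases $L(q^{(0)})-L^*\le3\varepsilon$ with probability at least $9/10$.

The rest is the standard mirror descent argument. Write $q=q^{(k)}$, $q^+=q^{(k+1)}$ and $h=g(q)-f_k$. Then $h$ equals $\frac{\delta L}{\delta q}(q)$ up to a constant, and $q^+\propto e^{-h/\beta'}q$. For any $\nu$ with $\mathrm{KL}(\nu\|p)<\infty$, direct expansion gives
$$
\begin{aligned}
L(\nu)-L(q)={}&\big[F(\nu)-F(q)-\langle g(q),\nu-q\rangle\big]-(\beta'-1)\mathrm{KL}(\nu\|q)\\
&+\beta'\big(\mathrm{KL}(\nu\|q^+)-\mathrm{KL}(q\|q^+)\big).
\end{aligned} \tag{6}
$$
By (2) and Pinsker's inequality, the square bracket is at most $\frac\kappa2\mathrm{KL}(\nu\|q)$. Taking $\nu=q^+$ gives
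$$
L(q^+)-L(q)\le-\beta'\,\mathrm{KL}(q\|q^+)=-\beta'\psi_q(h/\beta'). \tag{7}
$$
Summing (7) and using $\beta'\ge\kappa$ proves the first two assertions.

If $F$ is convex, the square bracket is nonnegative. Combining (7) with (6) at $\nu=q_*$ gives
$$
0\le L(q^+)-L^*\le(\beta'-1)\mathrm{KL}(q_*\|q)-\beta'\,\mathrm{KL}(q_*\|q^+).
$$
Hence $L(q^{(K)})-L^*\le\beta'(1-1/\beta')^K\mathrm{KL}(q_*\|q^{(0)})$. The last divergence is at most $4B$, because both measures are tilts of $p$ by potentials bounded by $B$. $\square$

## B Lower Bounds

**Overview.** We construct an objective whose minimizers fill a high-dimensional sphere in feature space. We then lower the objective near one hidden point of that sphere. The main difficulty is to reach dimension of order $\kappa^2$ with smoothness only $\kappa$, which we do by clipping an inner-product kernel.

### B.1 Hiding a minimizer

Let $\varphi(u)=(1-|u|^2)_+^2$ on $\mathbb R^m$. Its gradient is $8$-Lipschitz, and both $\varphi$ and $\nabla\varphi$ vanish when $|u|\ge1$.

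**Lemma 6.** *Let $z:\mathcal X\to\mathbb R^m$ satisfy $|z|\le b$, and put $M(q)=\int z\,dq$. Let $\mathcal V$ be a finite set of points at mutual distances at least $2r$. Suppose each of them is the image under $M$ of a minimizer of $L_0=F_0+\mathrm{KL}(\cdot\|p)$. For $v\in\mathcal V$, define*
$$
F^v(q)=F_0(q)-2\varepsilon\,\varphi\big((M(q)-v)/r\big).
$$
*Each perturbed objective has a minimizer, and the perturbation adds at most $32\varepsilon b^2/r^2$ to each constant in Assumption 1. Any algorithm that is $\varepsilon$-optimal with probability at least $1/2$ on every $F^v$ has query budget $K\ge|\mathcal V|/2-1$.*

*Proof.* The first variation of the perturbation is $-\frac{2\varepsilon}r\nabla\varphi\big((M(q)-v)/r\big)\cdot z(x)$. The bounds on the constants follow from $|M(q)-M(q')|\le2b\,\mathrm{TV}(q,q')$, $|M(q)-v|\le2b$ and $\nabla\varphi(0)=0$.

The perturbed minimum is attained and equals $\min L_0-2\varepsilon$. Every $\varepsilon$-optimal point therefore lies in $U_v=\{q:|M(q)-v|<r\}$. These sets are disjoint, and the oracles for $F^v$ and $F_0$ agree outside $U_v$.

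Fix the algorithm's randomness and run it on $F_0$. Its queries and output meet at most $K+1$ of the sets $U_v$. For every other $v$, the run on $F^v$ is identical and fails. Averaging over $v$ and the randomness gives $1/2\le(K+1)/|\mathcal V|$. $\square$

### B.2 Proof of Theorem 2

Put $D=10^{-9}\kappa$. Choose $\kappa_0$ and $c$ so that $D\ge4$ and $\varepsilon\le D/4$. Then $D^2/(1+\varepsilon)\ge2D\ge8$, so $m=\lfloor D^2/(1+\varepsilon)\rfloor$ satisfies
$$
D\le m\le D^2,\qquad m-1\ge\frac{D^2}{2(1+\varepsilon)} .
$$
Let $z(x)$ be the projection of $(x_1,\dots,x_m)$ onto the centered ball of radius $b=\sqrt{10m}$. Let $k(x,y)$ be $z(x)\cdot z(y)$ clipped to $[-A,A]$, where $A=400D$. Define
$$
Q(q)=\iint k\,dq\,dq,\qquad F_0(q)=\frac{64}{D}\big(Q(q)-D\big)^2 .
$$

*Step 1: smoothness.* The first variation of $F_0$ is $\frac{256}D(Q(q)-D)\int k(x,y)\,dq(y)$. The factor $Q-D$ is bounded by $2A$ and is $4A$-Lipschitz in TV. The integral is bounded by $A$ and is $2A$-Lipschitz in TV. Both constants in Assumption 1 are therefore at most $2048A^2/D\le\kappa/2$.

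*Step 2: clipping has little effect when the entropy is small.* We claim that
$$
\mathrm{KL}(q\|p)\le3D\quad\Longrightarrow\quad\big|Q(q)-|M(q)|^2\big|\le D/8. \tag{8}
$$
Let $\tilde q$ be the marginal of $q$ on the first $m$ coordinates. Let $S$ be its second-moment matrix, with eigenvalues $s_i$. Since the KL divergence is finite, $S$ is finite and positive definite. We have
$$
3D\ge\mathrm{KL}(\tilde q\|\mathcal N(0,I_m))=\mathrm{KL}(\tilde q\|\mathcal N(0,S))+\tfrac12\sum_i(s_i-1-\log s_i)\ge\tfrac14\sum_i(s_i-2)_+ .
$$
Hence $\|S\|_{\rm F}\le2\sqrt m+12D\le14D$. Since $0\preceq\int zz^\top dq\preceq S$,
$$
\iint(z(x)\cdot z(y))^2\,dq\,dq=\Big\|\int zz^\top dq\Big\|_{\rm F}^2\le196D^2 .
$$
Without clipping, $Q(q)$ would equal $|M(q)|^2$. Clipping changes a number $t$ by $(|t|-A)_+\le t^2/(4A)$. The error is thus at most $196D^2/(1600D)\le D/8$, which proves (8).

*Step 3: minimizers have a large feature mean.* Let $q_t=\mathcal N(te_1,I_d)$, so that $M(q_0)=0$. Almost everywhere $\partial_1z_1\ge0$, and $\partial_1z_1=1$ inside the ball. For $0\le t\le2\sqrt D$, Markov's inequality gives
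$$
\frac d{dt}M_1(q_t)\ge1-\frac{m+t^2}{10m}\ge\frac12 .
$$
By continuity, $|M(q_t)|^2=D$ for some $t\le2\sqrt D$. For this $t$ we have $\mathrm{KL}(q_t\|p)=t^2/2\le2D$, and (8) gives $F_0(q_t)\le D$. Thus $\inf L_0\le3D$.

The functional $F_0$ is nonnegative and weakly continuous, and KL has weakly compact sublevel sets. So $L_0$ has a minimizer $q^\circ$. Both $\mathrm{KL}(q^\circ\|p)$ and $F_0(q^\circ)$ are at most $3D$, and the latter bound implies $|Q(q^\circ)-D|\le D/4$. By (8), $\rho:=|M(q^\circ)|$ satisfies $\rho^2\ge D/2$.

The objective $L_0$ is invariant under rotations of the first $m$ coordinates. Every point of the sphere of radius $\rho$ in $\mathbb R^m$ is therefore the image under $M$ of a minimizer.

*Step 4: packing.* Take $r^2=640\varepsilon m/\kappa$, so that $32\varepsilon b^2/r^2=\kappa/2$. By Step 1 and Lemma 6, each $F^v$ satisfies Assumption 1 with both constants at most $\kappa$.

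By volume comparison, a maximal $2r$-separated subset of the radius-$\rho$ ball in $\mathbb R^{m-1}$ has at least $(\rho/2r)^{m-1}$ points. Lifting it to a hemisphere does not decrease distances and gives an admissible set $\mathcal V$. Now
$$
\Big(\frac\rho{2r}\Big)^2\ge\frac{10^9D^2}{5120\,\varepsilon m}\ge10^5\Big(1+\frac1\varepsilon\Big).
$$
Consequently,
$$
\log|\mathcal V|\ge\frac{D^2}{4(1+\varepsilon)}\Big(1+\log\big(1+\tfrac1\varepsilon\big)\Big)\ge\frac{D^2}8\log\Big(1+\frac1\varepsilon\Big).
$$
The last inequality is immediate for $\varepsilon\le1$. For $\varepsilon>1$ it follows from $\log(1+1/\varepsilon)\le2/(1+\varepsilon)$.

Since $|\mathcal V|\ge16$, Lemma 6 gives $K\ge|\mathcal V|/2-1\ge|\mathcal V|^{1/2}$. This proves the theorem. $\square$

### B.3 Proof of Proposition 1

Put $\Delta=g(q')-g(q)$ and $\nu_t\propto e^{-t\Delta}T(q)$. For every event $E$,
$$
\Big|\frac d{dt}\nu_t(E)\Big|=|\mathrm{Cov}_{\nu_t}(\mathbf 1_E,\Delta)|\le\tfrac12\|\Delta\|_\infty .
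$$
Thus $T$ is $(\kappa/2)$-Lipschitz in TV, and Lemma 1 proves the first assertion.

Now let $\kappa>2$. Choose $E$ with $p(E)=1/2$, and take $z=\mathbf 1_E-\frac12$ and $b=\frac12$. The minimum of $\mathrm{KL}(q\|p)$ subject to $M(q)=t$ is
$$
\ell(t)=(\tfrac12+t)\log(1+2t)+(\tfrac12-t)\log(1-2t).
$$
Since $\ell''(0)=4$, we have $\ell''\le\kappa+2$ on a closed interval $I$ around $0$ whose length is positive and depends only on $\kappa$.

Let $\phi=-\ell$ on $I$, extended affinely to a $C^1$ function, and put $F_0=\phi\circ M$. Its constants in Assumption 1 are at most $(\kappa+2)/2$. By convexity of $\ell$, we have $\phi+\ell\ge0$, with equality on $I$. Hence every point of $I$ is the image of a minimizer.

Apply Lemma 6 with $r^2=16\varepsilon/(\kappa-2)$. The perturbed constants are at most $\kappa$, and we can take $|\mathcal V|\ge|I|/(2r)=\Omega_\kappa(\varepsilon^{-1/2})$. $\square$

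## C Sampling and Discretization

### C.1 Proof of Theorem 3

To sample $T(\mu)$, draw $x\sim p$ and accept it with probability $e^{-g(\mu,x)-B}$. This is exact and takes at most $e^{2B}$ trials in expectation. It implements Phase 1 and the final sampler.

It remains to compare the candidates. For $\pi=T(\mu)$ and $h=g(\mu)$,
$$
L(\pi)=F(\pi)-\langle h,\pi\rangle-\log Z,\qquad Z=\langle e^{-h},p\rangle .
$$
Estimate the first two terms by replacing $\pi$ with the empirical measure of $N$ fresh samples from $\pi$. By Lemma 2, the bias is at most $\kappa/N$. Changing one sample changes this estimate by at most $4B/N$.

Estimate $Z$ by an average $\hat Z$ over $N$ samples from $p$. Then $\hat Z/Z$ is an average of independent mean-one variables in $[0,e^{2B}]$.

Take $N=\lceil C\kappa e^{4B}(1+\varepsilon^{-2})\log(2N_c)\rceil$. By the bounded differences inequality and a union bound, all $N_c$ objective values are estimated to within $\varepsilon/4$ with probability at least $0.95$. By (5), the candidate with the smallest estimate is $\varepsilon$-optimal with probability at least $0.93$.

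The expected cost is at most $CN_ce^{2B}(\kappa2^J+N)\le e^{6B}(2\kappa^2/\varepsilon)^{C\kappa^2}$. $\square$

### C.2 Proof of Proposition 2

(i) Discard the $p$-null cells. For a probability vector $w$ on $\Pi$, define the density $q_w=\sum_{E\in\Pi}w_E\,p(\cdot\mid E)$. The map $w\mapsto q_w$ preserves TV distances, and $\mathrm{KL}(q_w\|p)=\mathrm{KL}\big(w\|(p(E))_{E\in\Pi}\big)$.

The functional $w\mapsto F(q_w)$ has first variation $E\mapsto\langle g(q_w),p(\cdot\mid E)\rangle$. It therefore satisfies Assumption 1 on the finite space $\Pi$ with the same constants. Each query to it costs one query at a density.

For $w_E=q_*(E)$, we have $dq_w/dp=\mathbb E_p[\rho_*\mid\Pi]$. Jensen's inequality gives $\mathrm{KL}(q_w\|p)\le\mathrm{KL}(q_*\|p)$. Also, $F(q_w)-F(q_*)\le2B\,\mathrm{TV}(q_w,q_*)=\omega(\Pi)$. The finite problem thus has minimum at most $L^*+\omega(\Pi)$, and Theorem 1 applies to it.

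For Corollary 1, run (1) on the original space from the lifted output. Its potential is bounded by $B$, so Appendix A.4 applies with the initial gap increased by $\omega(\Pi)$.

(ii) On a cell of diameter at most $h$, the ratio $\rho_*$ differs from its average by at most $R_\rho h$. On the remaining cells, use $0\le\rho_*\le e^{2B}$, which follows from $q_*=T(q_*)$.

(iii) Let $E_j=\{x:\lfloor2^jx_1\rfloor\text{ is odd}\}$ and $F_j(q)=-\kappa(q(E_j)-\frac34)_+^2$. Its first variation $-2\kappa(q(E_j)-\frac34)_+(\mathbf 1_{E_j}-\frac12)$ satisfies Assumption 1 with both constants at most $\kappa$. A minimizer exists because the problem reduces to the single variable $q(E_j)$.

For every density $q$, we have $q(E_j)\to1/2$ as $j\to\infty$. Run the algorithm on $F=0$. By dominated convergence, with probability tending to one, all its queries and its output satisfy $q(E_j)<3/4$. On that event its run on $F_j$ is identical, and its output has nonnegative objective.

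However, for large $j$, the density $p(\cdot\mid E_j)$ has objective $-\kappa/16-\log p(E_j)<-1$. So the algorithm's error exceeds $1$ with probability tending to one. $\square$
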